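# Each Edge Is Read Twice: A Short Proof of the SeedGNN Matching Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Xu and Lin gave conditions under which two graph neural networks, SeedGNN and a degree-normalized variant, exactly match a pair of correlated Erdős–Rényi graphs. However, their proof imports a different recovery theorem for each network, and one of these rests in turn on a large-deviation inequality for dependency graphs. This paper gives a short proof that imports nothing beyond the Cauchy–Schwarz and Markov inequalities. It uses two observations: 1) each edge occurs in at most two terms of a witness count, so one tail bound covers every count in the analysis; 2) once seeds carry weights, both guarantees are instances of one inequality. We work under the modelling conventions of the original proof, which we make explicit. We also show that its independence convention can be dropped when the initial seeds stay matched.

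## 1 Introduction

Seeded graph matching asks for the hidden correspondence between the nodes of two correlated graphs, given a few correctly matched pairs called seeds. A standard score for a candidate pair $(i,j)$ is its number of *witnesses*, that is, seeds adjacent to $i$ in the first graph and to $j$ in the second. The SeedGNN architecture of Yu, Xu and Lin [1] uses this score repeatedly. Each layer produces a matching, whose pairs become confidence-weighted seeds for the next layer.

The main theorem of [1] says how accurate the first layer must be for the second to make no errors. It treats SeedGNN and an "NGM-like" model, which divides all scores by the squared average degree. The proof has three separate parts. A softmax lemma controls the confidences of the NGM-like model. The SeedGNN claim is reduced to a theorem on correct seeds [2]. The NGM-like claim is reduced to a theorem on partially correct seeds [3], whose proof combines two Bernstein bounds with Janson's inequality for dependency graphs [4]. This suggests the following question.

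*Does one elementary estimate give both guarantees?*

We show that it does, using two observations. First, because the new seeds form a permutation, each edge is read by at most two terms of a witness count. The Cauchy–Schwarz inequality then bounds the moment generating function of the whole count. The concentration step need not distinguish true pairs from fake pairs, correct seeds from incorrect seeds, or the first layer from the second.

Second, we keep the confidences as weights. The analysis then depends only on the total weight of the correct seeds and the total weight of the incorrect seeds. Substituting these two numbers into one condition gives each half of the theorem. The complete proof is in Appendix A.

## 2 Further Related Work

**Witness counting.** Korula and Lattanzi [2] treat correct seeds, assuming $p<1/6$. Lubars and Srikant [5] allow incorrect seeds, but need the correct fraction to be at least $8p/3$. The closest result to ours is [3, Theorem 1], which removes that requirement. Up to constants, it is the unit-weight case of our Lemma 2. A Gaussian analogue appears in [6]. These one-step results take the seeds to be independent of the graphs. The guarantees for graph-dependent initial matchings in [6, 7] need almost all initial pairs to be correct.

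**Read-twice sums.** Our concentration tool is not new. Its product inequality is a special case of Finner's inequality [8]. Tail bounds for read-$k$ families are due to Gavinsky, Lovett, Saks and Srinivasan [9], and [10] derives concentration bounds from Hölder-type inequalities. In seedless matching, Cullina and Kiyavash [11] use a related comparison of long cycles with 2-cycles. We prove the case we need in a few lines. The insight that normalization flattens the softmax belongs to [1]. Our contribution is the reduction of the entire theorem to this one tool.

## 3 Problem Definition

**Graphs.** In the model $\mathcal G(n,p,s;\theta)$, two graphs independently keep each edge of a parent graph $\mathcal G(n,p)$ with probability $s$. Here $n=n_{\rm test}\ge 8$. Label the nodes so that the true matching is the identity, and let $A,B$ be the adjacency matrices. The *edge variables* $(A(e),B(e))$, indexed by two-element sets $e\subset[n]$, are independent, and

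$$
\mathbb E[A(e)B(e')]=\begin{cases}ps^2,&e=e',\\ p^2s^2,&e\ne e'.\end{cases}\tag{1}
$$

Each node joins the seed set $S$ independently with probability $\theta$.

**Networks.** Let $Z_0$ be the diagonal indicator matrix of $S$. For $l=1,2$, layer $l$ computes

$$
H_l=\lambda AZ_{l-1}B,\qquad X_l=\rho_l(H_l),\qquad Z_l=Y_l\circ R_l .
$$

The trained map $\rho_l$ acts entrywise, and $Y_l$ is the average of the row softmax and the column softmax of $X_l$. The permutation matrix $R_l$ maximizes $\langle R_l,Y_l\rangle$, with ties broken by a fixed rule. SeedGNN has $\lambda=1$. The NGM-like model has $\lambda=(nps)^{-2}$ and a $K_L$-Lipschitz map $\rho_1$.

Let $\sigma$ be the permutation given by $R_1$, let $\beta$ be its fraction of fixed points, and let $w_u=Y_1(u,\sigma(u))$ be the confidences. Then $H_2=\lambda W$, where

$$
W(i,j)=\sum_{u=1}^n w_u\,A(i,u)\,B(\sigma(u),j).\tag{2}
$$

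Call a matrix *separated* if every diagonal entry exceeds every off-diagonal entry. In [1], matching all nodes is established by showing that $H_2$ is separated. We prove this, and also deduce that the output $R_2$ is the identity for any strictly increasing $\rho_2$.

**Conventions.** The proof in [1, Appendix B] relies on four conventions that are not repeated in the theorem statement. We adopt them, in the same or a weaker form.

- **(C1) Independence.** The graphs read by the second layer are treated as independent of $Z_1$. Formally, that layer reads a fresh copy of $(A,B)$. This underlies the binomial laws for $H_2$ in [1], and it is a hypothesis of the theorem imported from [3].
- **(C2) SeedGNN confidences.** For SeedGNN, [1] takes $w_u=1$ if $\sigma(u)=u$ and $w_u=1/n$ otherwise. We need only $w_u\ge 1/2$ and $w_u\le 2/n$, respectively.
- **(C3) Fixed network.** The constant $K_L$ is set by training and does not grow with $n$. We need only $np\ge c_0K_L\theta$, with $c_0$ as in Theorem 1. This is automatic for large $n$, since the conditions on $\beta$ force $np\ge\log n$. The softmax lemma of [1] likewise needs $K_L\theta/(np)$ to be small.
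- **(C4) Density.** We have $p\le1-\varepsilon$ for a fixed $\varepsilon>0$. Both theorems imported by [1] need this for their constants to be absolute.

## 4 The Proposed Method

This section states our two tools. Their proofs are in Appendix A.1.

### 4.1 Concentration of Witness Counts

Call $T=\sum_uT_u$ a *read-twice sum* if its terms are $[0,1]$-valued functions of finitely many independent variables, and each variable is an argument of at most two terms.

For a fixed permutation $\sigma$ and fixed $w\in[0,1]^n$, every entry of (2) is a read-twice sum. Indeed, a given edge equals $\{i,u\}$ for at most one $u$, and equals $\{\sigma(u),j\}$ for at most one $u$.

**Lemma 1.** *Let $T$ be a read-twice sum and let $M\ge\max\{\mathbb ET,\,6\log n\}$. With probability at least $1-2n^{-3}$,*

$$
|T-\mathbb ET|\le\sqrt{24M\log n}\le 2M .
$$

### 4.2 Separation with Weighted Seeds

Write the total weights of the correct and incorrect seeds as

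$$
a=\sum_{u:\,\sigma(u)=u}w_u,\qquad b=\sum_{u:\,\sigma(u)\ne u}w_u .
$$

**Lemma 2.** *Let $p\le 1-\varepsilon$, and fix a permutation $\sigma$ and weights $w\in[0,1]^n$ such that*

$$
a\ \ge\ \frac{5000}{\varepsilon^2}\max\left\{\frac{\log n}{ps^2},\ \frac{\sqrt{b\log n}}{s}\right\}.\tag{3}
$$

*Then $W$ is separated with probability at least $1-2/n$.*

The first term in (3) gives each true pair enough witnesses. The second makes its advantage exceed the fluctuation caused by incorrect seeds.

## 5 Theoretical Comparison Study

We can now state the main theorem of [1], with explicit constants.

**Theorem 1.** *Adopt (C1)–(C4), let $c_0=c_1=c_2=10^4/\varepsilon^2$, and assume $(nps)^2\ge c_0K_L\log n$. Each of the following implications holds outside an event of probability at most $4/n$.*

- *For SeedGNN, $\beta\ge c_1\dfrac{\log n}{nps^2}$ implies that $H_2$ is separated.*
- *For the NGM-like model, $\beta\ge c_2\max\left\{\dfrac{\log n}{nps^2},\sqrt{\dfrac{\log n}{ns^2}}\right\}$ implies that $H_2$ is separated.*

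*If $H_2$ is separated and $\rho_2$ is strictly increasing, then $R_2=I$.*

Both conditions come from (3). SeedGNN has $b\le2$, whereas the NGM-like model, after rescaling, can have $b$ of order $n$. This accounts for the extra square-root term. More generally, (3) shows that this term is irrelevant whenever $b\le(\log n)/(ps)^2$.

The same method goes beyond (C1). Seeded algorithms commonly solve the assignment problem only on the unseeded nodes (see, e.g., [12]). With that choice, no independence assumption is needed.

**Theorem 2.** *Let both layers read the same graphs, restrict $R_1$ and $R_2$ to permutations that fix every node of $S$, and let $\rho_2$ be strictly increasing. Adopt (C3), (C4) and the constants of Theorem 1, and assume $(nps)^2\ge c_0K_L\log n$. Each of the following implications holds outside an event of probability at most $6/n$.*

- *For SeedGNN, if $\beta$ meets its bound in Theorem 1, (C2) holds, and $w_u\ge1-\varepsilon/100$ on $S$, then $R_2=I$.*
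- *For the NGM-like model, if $\beta$ meets its bound in Theorem 1, then $R_2=I$.*

Theorem 2 is proved in Appendix B and is not used for Theorem 1.

## Appendix A: Proof of Theorem 1

By (C1), we may condition on $(\sigma,w)$ and apply Lemma 2. Multiplying all weights by a positive number does not affect separation. So it suffices to check (3) after such a rescaling.

**SeedGNN.** By (C2), $a\ge\beta n/2$ and $b\le2\le\log n$. The maximum in (3) is therefore its first term, and the bound on $\beta$ gives (3).

**The NGM-like model.** The first layer has $H_1=N/(nps)^2$, where

$$
N(i,j)=\sum_u\mathbf 1\{u\in S\}\,A(i,u)B(u,j).
$$

This is a read-twice sum in the edge variables and seed indicators, with mean at most $\theta nps^2$. By Lemma 1 and a union bound, all entries of $N$ lie in $[0,\,3\max\{\theta nps^2,6\log n\}]$ with probability at least $1-2/n$. On this event, any two entries of $X_1$ differ by at most

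$$
\frac{3K_L\max\{\theta nps^2,\,6\log n\}}{(nps)^2}\le\frac{18}{c_0}=:\delta ,
$$

by (C3) and the hypothesis on $(nps)^2$. Hence every softmax entry lies in $[e^{-\delta}/n,\,e^{\delta}/n]$. After multiplication by $ne^{-\delta}$, the weights satisfy

$$
1-\varepsilon/100\le e^{-2\delta}\le w_u\le1 .\tag{4}
$$

Thus $a\ge\beta n/2$ and $b\le n$, and the bound on $\beta$ again gives (3).

**The output.** If $H_2$ is separated and $\rho_2$ is strictly increasing, then $X_2$ is separated. Each diagonal entry of the row softmax is then the strict maximum of its row, and likewise for the column softmax and its columns. The identity is the unique optimal assignment for both matrices, hence also for their average $Y_2$. ∎

### A.1 Postponed Proofs

**Proof of Lemma 1.** If each $f_u\ge0$ has the same arguments as $T_u$, then

$$
\mathbb E\prod_uf_u\le\prod_u\big(\mathbb Ef_u^2\big)^{1/2}.\tag{5}
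$$

To see this, pick one variable $\xi$. Replace each of the at most two factors $f$ that read it by $(\mathbb E_\xi f^2)^{1/2}$, where $\mathbb E_\xi$ averages over $\xi$ alone. By Cauchy–Schwarz the left side does not decrease, and the right side is unchanged. Once every variable has been removed in this way, the two sides are equal.

Take $f_u=e^{tT_u}$ with $|t|\le1/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $T_u^2\le T_u$,

$$
\mathbb Ef_u^2\le1+(2t+4t^2)\,\mathbb ET_u\le\exp\big((2t+4t^2)\,\mathbb ET_u\big).
$$

So (5) gives $\mathbb Ee^{t(T-\mathbb ET)}\le e^{2t^2M}$. Put $x=\sqrt{24M\log n}$, which is at most $2M$ because $M\ge6\log n$. Markov's inequality with $t=\pm x/(4M)$ bounds each tail by $e^{-x^2/(8M)}=n^{-3}$. ∎

**Proof of Lemma 2.** Put

$$
M=ps^2a+p^2s^2b,\qquad g=(1-p)ps^2a,\qquad \mu(i,j)=M-g\,\mathbf 1\{i\ne j\}.
$$

Condition (3) gives

$$
\frac{M\log n}{g^2}\le\frac{\log n}{\varepsilon^2ps^2a}+\frac{b\log n}{\varepsilon^2s^2a^2}\le\frac1{2500}.
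$$

Since $M\ge g$, it follows that

$$
M\ge g\ge2500\log n,\qquad\sqrt{24M\log n}\le g/10.\tag{6}
$$

For $u\notin\{i,j,\sigma^{-1}(j)\}$, neither $\{i,u\}$ nor $\{\sigma(u),j\}$ is a loop, and they coincide exactly when $i=j$ and $\sigma(u)=u$. There are at most three other indices $u$, and $M-g=p^2s^2(a+b)$. So (1) yields

$$
|\mathbb EW(i,j)-\mu(i,j)|\le3.\tag{7}
$$

Also $\mathbb EW(i,j)\le M$. For $i=j$ this holds because the exceptional terms vanish, and for $i\ne j$ because $g\ge3$.

By Lemma 1, (6), (7) and a union bound, with probability at least $1-2/n$ all pairs satisfy

$$
|W(i,j)-\mu(i,j)|\le3+g/10\le g/5 .
$$

The diagonal entries of $\mu$ exceed its other entries by $g$, so $W$ is separated. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal F$ be generated by $S$ and the edge variables with an endpoint in $S$. The first layer reads nothing else, so $\sigma$ and $w$ are $\mathcal F$-measurable. Given $\mathcal F$, the remaining edge variables keep their original joint law.

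Rescale the NGM-like weights by $ne^{-\delta}$ as before. The derivations of (3) and (4) in Appendix A did not use (C1). After discarding an event of probability at most $2/n$, we may therefore work on the $\mathcal F$-measurable event that $w\in[0,1]^n$, that (3) holds, and that $w_u\ge1-\varepsilon/100$ on $S$. Define $M,g,\mu$ as in the proof of Lemma 2.

Fix $i,j\notin S$. Write $W(i,j)=W'+W''$, where $W'$ collects the terms with $u\in S$. Let $m',m''$ be the means these two sums would have for deterministic $S,\sigma,w$. By (7), $|m'+m''-\mu(i,j)|\le3$.

Since $\sigma$ preserves $[n]\setminus S$, the sum $W''$ reads only edges disjoint from $S$. Lemma 1, applied conditionally on $\mathcal F$, gives $|W''-m''|\le g/10$ except with probability $2n^{-3}$.

For $W'$, put $\nu=\mathbb E[N(i,j)\mid S]$ and $M_0=\max\{|S|ps^2,\,6\log n\}\ge\nu$. Lemma 1, applied conditionally on $S$, gives

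$$
|N(i,j)-\nu|\le\sqrt{24M_0\log n}\le2M_0
$$

except with probability $2n^{-3}$. From $a\ge|S|/2$ and (3), we get $M_0\le2ps^2a\le2\min\{M,g/\varepsilon\}$. The weights on $S$ lie in $[1-\varepsilon/100,1]$, so both $N(i,j)-W'$ and $\nu-m'$ lie in $[0,\,3\varepsilon M_0/100]$. By (6),

$$
|W'-m'|\le\frac{\sqrt2\,g}{10}+\frac{6g}{100}\le\frac g4 .
$$

Altogether, $|W(i,j)-\mu(i,j)|\le3+g/10+g/4<g/2$. A union bound over $i,j$ shows that the unseeded block of $H_2$ is separated, with total exceptional probability at most $6/n$. The output argument of Appendix A, applied to this block, gives $R_2=I$. ∎

## Appendix C: Limitations

1) As in [1], (C2) is an assumption on the trained SeedGNN, and we do not derive it from training. Some assumption on the confidences is needed. Take $p=1/2$, $s=1$, unit weights, and an involution $\sigma$ with $\Theta(\log n)$ fixed points. Up to $O(\log n)$, the difference $W(1,1)-W(1,2)$ is a sum of about $n/2$ i.i.d. centered, nondegenerate terms, one for each 2-cycle. By the central limit theorem, it is negative with probability tending to $1/2$.

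2) Convention (C4) cannot simply be omitted. The same argument rules out separation with high probability when $p=1$, $s=1/2$, $w\equiv1$ and $\sigma$ is the identity.

3) Theorem 2 removes (C1) only when the initial seeds stay matched. A network that both reuses the edges and rematches its initial seeds is covered neither by our argument nor by that of [1].

4) We have not optimized the constants, which are larger than those of [2, 3].
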